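# One-vs-the-Rest Loss Squares the Worst-Case Excess Robust Error of Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the doubled logit margins of the one-vs-the-rest loss (OVR) reduce robust error. Doubling alone cannot, because multiplying all logits by two changes no prediction. We study stationary points of adversarial training with unrestricted models and $K\ge3$ classes, on distributions whose label noise under an optimal attack is at most $\eta$. For cross-entropy with any bounded sample weights, we prove that the worst-case excess robust error is
$$\exp\Big(-(1+o(1))\frac{\log^2(1/\eta)}{2\log(K-1)}\Big)\qquad(\eta\to0).$$
For OVR, the exponent is exactly twice as large. Both results follow from upper and lower bounds that match up to absolute constants in the noise level, uniformly in $K$. We also analyze switching to OVR only on the samples with the smallest margins. Switching any fixed fraction doubles the exponent, and switching a fraction $\eta^\nu$ with $\nu<1$ multiplies it by $2-2\min(\nu,1/2)^2$.

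## 1 Introduction

Adversarial training (Madry et al., 2018) usually minimizes cross-entropy on adversarial examples. Kanai et al. (2023) proposed SOVR, which replaces cross-entropy by OVR on the samples with the smallest logit margins. Their main theorem concerns gradient flow on one free logit vector, where OVR eventually produces twice the margin of weighted cross-entropy. Their experiments show improved robustness.

However, the theorem does not imply any such improvement, since a model trained with cross-entropy also doubles its margins when its output is rescaled. Infinite-sample consistency (Zhang, 2004) does not separate the losses either, since both satisfy it. This leaves the question of *whether the factor of two appears in the robust error itself, and how many samples must be switched to obtain it*.

To answer it, we remove the effects of capacity and sampling and compare the stationary points of the methods. The error that remains is caused by the loss. We show that the factor of two appears in its exponent: **OVR squares the worst-case excess robust error of cross-entropy.** More precisely, OVR obeys the same two-sided bound as cross-entropy, with $K-1$ replaced by $\sqrt{K-1}$. No bounded reweighting of cross-entropy closes this gap, whereas SOVR attains the exponent of OVR for every fixed switching fraction.

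The upper bounds come from a moment inequality that gives the logit margins a Gaussian tail. The lower bounds come from finite planar distributions on which every stationary point is suboptimal. In particular, no positive noise level makes adversarial training with cross-entropy exactly optimal for all such distributions when $K\ge3$.

## 2 Preliminaries

### 2.1 Losses and Robust Error

Let $(x,y)$ have a Borel distribution on $\mathbb R^d\times\{1,\dots,K\}$, where $d\ge2$ and $K\ge3$, and put $\kappa=K-1$. Let $B(x)$ be the closed $L_\infty$ ball of radius $\varepsilon>0$. For a Borel classifier $h$, let $G_h$ be the event that $h=y$ throughout $B(x)$. The robust error is $R(h)=1-\Pr(G_h)$, and the *excess robust error* is $R(h)-\inf_{h'}R(h')$.

For logits $z$, write $f_k=e^{z_k}/\sum_l e^{z_l}$ and $s_k=1/(1+e^{-z_k})$. Cross-entropy, OVR and the logit margin loss are
$$\ell_{\rm CE}=-\log f_y,\qquad \ell_{\rm OVR}=-\log s_y-\sum_{k\ne y}\log(1-s_k),\qquad \ell_{\rm LM}=\log\frac{\max_{k\ne y}f_k}{f_y}.$$
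A *model* is any Borel map from $\mathbb R^d$ to the closure of the set of pairs $(f,s)$, so infinite logits are allowed. It predicts $\arg\max_k f_k$. Our results hold for every Borel tie-breaking rule.

### 2.2 Stationary Points of Adversarial Training

Let $\xi\in\{0,1\}$ indicate that a sample is trained with OVR. We compare four methods.

| Method | Training loss | Loss maximized by the attack |
|---|---|---|
| CE | $\xi=0$ | $\ell_{\rm CE}$ |
| OVR | $\xi=1$ | $\ell_{\rm CE}$ |
| SOVR | $\xi=1$ on the fraction $M$ with the largest $\ell_{\rm LM}$ | $\ell_{\rm CE}$ |
| m-OVR (matched attack) | $\xi=1$ | $\ell_{\rm OVR}$ |

The first three are those of Kanai et al. For SOVR, the precise requirement is that $\Pr(\xi=1)=M$ and that, for some threshold in $[-\infty,\infty]$, the value of $\ell_{\rm LM}$ at the adversarial example is at least the threshold when $\xi=1$ and at most the threshold when $\xi=0$.

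The gradients of the two losses with respect to $z$ are $f-e_y$ and $s-e_y$. This leads to the following definition.

**Definition 2.1.** Let $W\ge1$. A *stationary point* of a method is a model together with random variables $x'\in B(x)$, $w\in[1,W]$ and $\xi$, such that $\xi$ follows the rule of the method and, almost surely:

1. $x'$ maximizes the attack loss over $B(x)$;
2. $\mathbb E\big[w\{(1-\xi)f(x')+\xi s(x')-e_y\}\mid x'\big]=0$.

The weight $w$ may depend on the sample, the attack and the model in any way. After a common rescaling, it covers the weights of GAIRAT (Zhang et al., 2021) and MAIL (Wang et al., 2021), as well as the coefficient $\lambda$ by which SOVR multiplies OVR.

**Proposition 2.2.** *On a finitely supported distribution, each method has a stationary point with $w=w_\xi$, for any constants $w_0,w_1\in[1,W]$. On such a distribution, the stationary models of CE and m-OVR with $w=1$ are exactly the minimizers of $\mathbb E\sup_{B(x)}\ell_{\rm CE}$ and $\mathbb E\sup_{B(x)}\ell_{\rm OVR}$, respectively.*

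The proofs of all statements are in Appendix A.

## 3 Evaluation of Excess Robust Error via Logit Margins

We first reduce the excess error to the probability of losing a sample that an optimal classifier keeps. We then bound the margins of those samples.

### 3.1 Label Noise under an Optimal Attack

**Definition 3.1.** Let $0<\eta\le1/2$. A distribution has *noise at most $\eta$* if there are a classifier $h^*$ and a random $x^*\in B(x)$ such that, writing $G=G_{h^*}$, almost surely
$$h^*(x^*)\ne y\ \text{ on }G^c,\qquad \Pr(G^c\mid x^*)\le\eta\Pr(G\mid x^*).$$

Thus $x^*$ is an optimal attack on $h^*$, after which the odds of an error are at most $\eta$ everywhere. For $\varepsilon=0$, this is the bounded noise condition of Massart and Nédélec (2006). Imposing that condition on an attacked distribution is an idea of Frank (2025), who uses an attack that is optimal for the surrogate loss. We use the classification error, so that all losses are compared on the same distributions.

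**Proposition 3.2.** *If the noise is at most $\eta$, then every $h$ satisfies*
$$(1-\eta)\Pr(G\setminus G_h)\le R(h)-R(h^*)\le\Pr(G\setminus G_h).$$
*In particular, $h^*$ is optimal.*

### 3.2 Tails of the Histogram of Logit Margins

Let $\mu=-\sup_{B(x)}\ell_{\rm LM}$ be the signed worst-case margin of a sample. Put $\beta=1$ for CE and $\beta=2$ for the other methods.

**Theorem 3.3.** *Suppose that the noise is at most $\eta$, and let $L_0=\log\frac1{6W\eta}$. Every stationary point of CE or OVR satisfies*
$$\Pr(G,\ \mu\le t)\le\exp\Big(-\frac{(\beta L_0-t)^2}{2\beta\log\kappa}\Big),\qquad 0\le t\le\beta L_0.$$

This is a Gaussian tail with mean $\beta L_0$ and variance $\beta\log\kappa$. Rescaling a CE model by two would double the mean and quadruple the variance, leaving the bound at $t=0$ unchanged. OVR doubles the mean but only doubles the variance. The next section shows that the resulting difference at $t=0$ is attained.

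## 4 Excess Robust Error of OVR and SOVR

For each method, let $\mathcal E$ be the supremum of the excess robust error over all distributions with noise at most $\eta$ and all their stationary points.

### 4.1 Comparison of OVR with Weighted Cross-entropy

For $q>1$, define
$$\Phi_q(u)=\min_{T\in\{0,1,2,\dots\}}u^Tq^{T(T-1)/2}.$$
Optimizing the quadratic exponent over the integers gives, for $0<u\le1$,
$$0\le\log\frac1{\Phi_q(u)}-\frac{\log^2(1/u)}{2\log q}-\frac12\log\frac1u\le\frac{\log q}8. \tag{1}$$

**Theorem 4.1.** *Let $q=K-1$ for CE, and let $q=\sqrt{K-1}$ for OVR and m-OVR. For all $K\ge3$, $W\ge1$ and $0<\eta\le1/2$,*
$$\frac1{12}\,\Phi_q\Big(\frac{\eta}{2000W}\Big)\le\mathcal E\le\Phi_q(12W\eta).$$
*For each method, the lower bound holds at every stationary point of one finitely supported planar distribution. Consequently, for fixed $K$ and $W$, with $L=\log(1/\eta)\to\infty$,*
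$$\log\frac1{\mathcal E}=\frac{\beta L^2}{2\log(K-1)}+O(L),\qquad \lim_{\eta\to0}\frac{\log\mathcal E_{\rm OVR}}{\log\mathcal E_{\rm CE}}=\lim_{\eta\to0}\frac{\log\mathcal E_{\text{m-OVR}}}{\log\mathcal E_{\rm CE}}=2.$$

The theorem also separates the losses on a single distribution. On the hard distribution for CE, every weighting of cross-entropy with values in $[1,W]$ has excess error at least some $\delta>0$, while every stationary point of OVR has excess error at most $\delta^{2-o(1)}$. This is not a temperature effect: rescaling the logits in both the training loss and the attack loss leaves the stationary classifiers unchanged.

Since the constants do not depend on $K$, the theorem covers many classes as well. For example, if $K-1=1/\eta$ and $W$ is fixed, then $\mathcal E_{\rm CE}=\Theta(\eta)$ and $\mathcal E_{\rm OVR}=\Theta(\eta^{3/2})$.

The mechanism is as follows. Where wrong labels have total frequency $r$, cross-entropy assigns them softmax probability $a=r$, and OVR assigns them $a\asymp r^2$. A light noisy sample that touches a correct sample acquires confidence $a$ throughout its own ball. Where $K-1$ such balls with different labels meet, their confidences add up. Thus $a$ can grow by a factor $K-1$ at each link of a chain, while the noise condition forces the mass to shrink by a factor of about $\eta/r$. To raise $r$ from $\eta$ to a constant, a chain needs twice as many links under OVR.

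### 4.2 Effect of the Switching Fraction

**Theorem 4.2.** *Fix $K\ge3$, $W\ge1$, $M_0\in(0,1]$ and $\nu\in[0,1)$. If SOVR switches the fraction $M=M_0\eta^\nu$, then*
$$\lim_{\eta\to0}\frac{\log\mathcal E_{\rm SOVR}}{\log\mathcal E_{\rm CE}}=2-2\min(\nu,1/2)^2.$$

Hence every fixed fraction gives the full factor of two, whatever the fixed value of $\lambda>0$. The reason is the ranking rule. OVR raises the margins of most switched samples, and every unswitched sample has a margin at least as large as theirs. Even the fraction $\eta^{0.99}$ gives the factor $3/2$.

### 4.3 Extension to Logit Margin Attacks

Robey et al. (2024) observed that a maximizer of cross-entropy can miss an existing misclassification, and proposed attacking $\ell_{\rm LM}$ instead. In our setting, such misses account for the whole excess error.

**Proposition 4.3.** *Suppose that the noise is at most $\eta<1/W$, and replace the attack loss by $\ell_{\rm LM}$. Then every stationary point has zero excess robust error, for any rule for $\xi$.*

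Theorems 4.1 and 4.2 therefore measure how much a training loss limits the damage done by a surrogate attack.

## 5 Related Work

The closest work is that of Kanai et al. (2023), from which we take SOVR and the comparison with weighted cross-entropy. Their factor of two concerns margins along a gradient flow and gives no comparison of robust errors. Scodeller et al. (2026) report that gains from reweighting rarely survive stronger attacks. Theorem 4.1 proves a limitation of all bounded reweightings, even when the training attack is solved exactly.

For two classes, convex surrogates can be adversarially inconsistent (Meunier et al., 2022; Frank and Niles-Weed, 2023). Frank (2024) showed that, for absolutely continuous distributions, they are consistent exactly when the adversarial Bayes classifier is suitably unique. Frank (2025) proved linear surrogate bounds under bounded noise. Both papers leave the multiclass case open. Mao et al. (2023) give multiclass guarantees for different surrogates, built on the $\rho$-margin loss.

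Bhagoji et al. (2021) and Dai et al. (2023) compute optimal adversarial losses from the overlaps of perturbation balls, and our construction uses this viewpoint. García Trillos and García Trillos (2025) derive dual problems for general multiclass losses and describe minimizers for cross-entropy. These results characterize optimal values and solutions. To our knowledge, the worst-case low-noise classification error of those solutions, and its dependence on the loss, had not been determined.

## 6 Conclusion

We showed that the factor of two between OVR and cross-entropy reappears in the exponent of the worst-case excess robust error, and that switching any fixed fraction of samples is enough to obtain it. The results concern exact stationary points of unrestricted models. They do not assert that OVR wins on every distribution, and they do not address convergence or generalization. The constants are not optimized.

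## A Proofs

### A.1 Local Inequalities

Let $P_k=s_k\prod_{l\ne k}(1-s_l)$. The identity $P_k=f_k\sum_lP_l$ holds for finite logits, and hence for all model outputs. If $s$ lies in the probability simplex $\Delta$, the weighted AM–GM inequality gives
$$\sum_kP_k\ge\prod_l(1-s_l)^{1-s_l}\ge\prod_le^{-s_l}=1/e. \tag{2}$$
On $\Delta$, therefore, $f$ is a continuous function of $s$, with the same support and the same ordering of coordinates.

We treat both attacks with the following notation.

| Attack | $F_k$ | $A_y$ | $\varphi(t)$ | $\theta$ |
|---|---|---|---|---|
| $\ell_{\rm CE}$ | $f_k$ | $1-F_y$ | $t$ | $2/3$ |
| $\ell_{\rm OVR}$ | $P_k$ | $(1-\sqrt{F_y})^2$ | $t/(1+2\sqrt t)^2$ | $1/3$ |

In both cases, $\varphi$ is increasing, and $x'$ minimizes $F_y$ and maximizes $A_y$ over $B(x)$. At a stationary point, define
$$p(x')=\frac{\mathbb E[we_y\mid x']}{\mathbb E[w\mid x']},\qquad \alpha(x')=\frac{\mathbb E[w\xi\mid x']}{\mathbb E[w\mid x']}.$$
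Stationarity says that $p=(1-\alpha)f+\alpha s$. Summing the coordinates shows that $s\in\Delta$ whenever $\alpha>0$. Thus $p$ has the same support and ordering as $f$. We use the convention $0^0=1$.

**Lemma A.1.** *Let $y$ be any label. Part (a) holds at every input, and parts (b)–(d) hold at almost every $x'$.*

*(a) We have $\sum_{k\ne y}F_k\le A_y$. If $f_k\ge f_y$ for some $k\ne y$, then $\varphi(A_y)\ge1/2$ for the CE attack and $\varphi(A_y)\ge1/16$ for the OVR attack. If $F_k\ge\theta$, then $k$ is the unique maximizer of $f$.*

*(b) The vectors $F$ and $p$ have the same support. If it is contained in $\{y,k\}$, where $k\ne y$, then $F_k=A_y$.*

*(c) For every $j\ge0$,*
$$\sum_{k\ne y}p_k\varphi(F_k)^j\ge\frac{(1-\alpha)\varphi(A_y)^{j+1}+\alpha\varphi(A_y)^{j+1/2}}{3\kappa^j}.$$

*(d) If $\sum_{l\ne y}F_l\le t\le\theta$, then $p_y\ge1/30$. If also $k\ne y$ and $F_k\le\min(A_y,t)/\kappa$, then $p_k\le30t^{1/\beta}/\kappa$.*

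*Proof.* (a) The first claim is an equality for the CE attack. For the OVR attack, put $Q=\prod_{l\ne y}(1-s_l)$. Then $F_y=s_yQ$ and $\sum_{k\ne y}F_k\le(1-s_y)(1-Q)$. The claim follows from the Cauchy–Schwarz inequality
$$\sqrt{s_yQ}+\sqrt{(1-s_y)(1-Q)}\le1.$$
The decreasing map $F_y\mapsto A_y$ has fixed point $1/2$ or $1/4$, respectively. If $f_k\ge f_y$, then $F_y\le F_k\le A_y$, so $A_y$ is at least this fixed point. Since $\theta$ exceeds the fixed point, $F_k\ge\theta$ gives $F_l\le A_k<F_k$ for all $l\ne k$.

(b) The supports agree by (2) and stationarity. The equality is immediate for the CE attack. For m-OVR, both sides equal $s_k^2$.

For (c) and (d), write $A=A_y$ and $r=1-s_y$. If $\alpha=0$, then $p=f$. In this case (d) is immediate, and (c) follows from
$$\sum_{k\ne y}f_k^{j+1}\ge\kappa^{-j}(1-f_y)^{j+1}. \tag{3}$$
Suppose from now on that $\alpha>0$, so that $s\in\Delta$.

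*CE attack.* If $s$ is a vertex, then $p=f=s$ and both claims are immediate. Otherwise, $f$ is proportional to the odds $o_k=s_k/(1-s_k)$. The sum $O=\sum_{k\ne y}o_k$ lies in $[r,r/(1-r)]$. For $r<1$, we have $A/(1-A)=Or/(1-r)$, and hence
$$r^2\le\frac{r^2}{r^2+1-r}\le A\le\frac{r^2}{r^2+(1-r)^2}\le2r^2. \tag{4}$$
These inequalities also hold for $r\in\{0,1\}$, where $A=r$.

For $k\ne y$, we have $f_k/A=o_k/O\le2s_k/r$. Indeed, either $s_k\le1/2$ and $o_k\le2s_k$, or the right side exceeds one. By (4), $s_k\ge f_k/(3\sqrt A)$. Together with (3), this proves (c).

In (d), we have $r\le\sqrt t<5/6$ and $f_y\ge1/3$, so $p_y\ge1/6$. Moreover, $f_k\le t/\kappa$ and $s_k\le o_k=Of_k/A\le6\sqrt t/\kappa$. This proves (d).

*OVR attack.* Here $\alpha=1$ and $p=s$. Since $F_y\ge(1-r)^2$, we have $A\le r^2$, so we may assume that $r>0$. For $k\ne y$ with $s_k>0$, put $\omega_k=s_k/r$ and $D_k=\prod_{l\notin\{k,y\}}(1-s_l)$. Then $F_k=\omega_kr^2D_k$.

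Suppose that $s_l\le1/2$ for all $l\notin\{k,y\}$. Using $1-s_l\ge4^{-s_l}$, we get
$$D_k^{-1/2}\le2^{r(1-\omega_k)}\le1+r(1-\omega_k)\le1+2r(1-\sqrt{\omega_k}).$$
Since $\varphi(t)^{-1/2}=t^{-1/2}+2$, this gives $\varphi(F_k)^{-1/2}\le(r^{-1}+2)/\sqrt{\omega_k}$. Therefore
$$\varphi(F_k)\ge\omega_k\varphi(r^2)\ge\omega_k\varphi(A). \tag{5}$$
If no $k\ne y$ has $s_k>1/2$, then (5) applies to all terms in (c), and their sum is at least $r\kappa^{-j}\varphi(A)^j$. Otherwise, (5) applies to the label with $s_k>1/2$, whose term alone is at least $\frac12\kappa^{-j}\varphi(A)^j$. Since $1\ge r\ge\varphi(A)^{1/2}$, (c) follows.

In (d), inequality (2) gives $s_y\ge F_y\ge1/e-1/3>1/30$. If $s_k>0$, then $D_k\ge s_y$ and $r\ge\sqrt A\ge\sqrt{\kappa F_k}$. Hence
$$s_k=\frac{F_k}{rD_k}\le30\sqrt{F_k/\kappa}\le\frac{30\sqrt t}{\kappa}.\qquad\square$$

### A.2 Proof of Proposition 2.2

The balls of the samples partition $\mathbb R^d$ into finitely many nonempty cells. Choose one point in each cell. We apply Kakutani's theorem to three variables, each ranging over a compact convex set:

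- an output $s_c\in\Delta$ on each cell $c$, which determines $f_c$ by (2);
- masses $\pi_{n,c}$ that distribute the probability of sample $n$ over the cells in its ball;
- switched masses $\chi_{n,c}\ge0$ with total $M$, where $M=0$ for CE and $M=1$ for OVR and m-OVR.

Let $\rho_{n,c}=1/(1+e^{-\ell_{\rm LM}})$, evaluated for label $y_n$ on cell $c$. It is continuous in $s_c$. Let
$$V_c=\sum_n\big[w_0(\pi_{n,c}-\chi_{n,c})(f_c-e_{y_n})+w_1\chi_{n,c}(s_c-e_{y_n})\big].$$
Map $(s,\pi,\chi)$ to the set of all $(s',\pi',\chi')$ such that $s'_c$ minimizes $\langle\cdot,V_c\rangle$ on $\Delta$, $\pi'$ is supported on maximizers of the attack loss, and $\chi'$ maximizes $\langle\cdot,\rho\rangle$ subject to $\chi'\le\pi$.

The values are nonempty and convex. The graph is closed because the objectives are continuous and a feasible $\chi'$ is optimal exactly when $\chi'_i(\pi_{i'}-\chi'_{i'})(\rho_{i'}-\rho_i)\le0$ for all indices $i,i'$. Thus a fixed point exists, and it obeys the attack and switching rules.

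At the fixed point, the coordinates of $V_c$ sum to zero. They equal their minimum on the support of $s_c$ and are nonpositive outside it. A negative minimum would make the sum negative, so $V_c=0$. This is stationarity.

For CE and m-OVR with $w=1$, stationarity says that $f$ or $s$, respectively, is the conditional label distribution at $x'$. This is equivalent to minimizing the expected loss against that attack. Hence stationary points are the saddle points of the zero-sum training game. Since a saddle point exists, its attack forms a saddle point with every minimizer of the adversarial risk. Conversely, the model in every saddle point is a minimizer. $\square$

### A.3 Proof of Proposition 3.2

Definition 3.1 gives, for every nonnegative Borel function $g$,
$$\mathbb E[g(x^*);G^c]\le\eta\,\mathbb E[g(x^*);G]. \tag{6}$$
Take $g=\mathbf 1\{h\ne h^*\}$. On $G_h\setminus G$, we have $g(x^*)=1$. On $G\cap G_h$, we have $g(x^*)=0$. Thus $\Pr(G_h\setminus G)\le\eta\Pr(G\setminus G_h)$. The claim follows from
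$$R(h)-R(h^*)=\Pr(G\setminus G_h)-\Pr(G_h\setminus G).\qquad\square$$

### A.4 Proof of Theorem 3.3

Put $a=\varphi(A_y(x'))\in[0,1]$, $m_j=\mathbb E[a^j;G]$ and $u=3W\eta$.

**Lemma A.2.** *At every stationary point of any of the four methods,*
$$\mathbb E[a^{j+1-\xi/2};G]\le u\kappa^jm_j\qquad(j\ge0).$$

*Proof.* Let $y'=h^*(x')$ and $a'=\varphi(A_{y'}(x'))$. On $G$, we have $y'=y$ and $a'=a$. Conditioning on $x'$ and applying Lemma A.1(c) to the label $y'$ gives
$$\begin{aligned}
\mathbb E[a^{j+1-\xi/2};G]&\le\mathbb E\big[w\{(1-\alpha)(a')^{j+1}+\alpha(a')^{j+1/2}\}\big]\\
&\le3\kappa^j\,\mathbb E\Big[w\sum_{k\ne y'}p_k\varphi(F_k(x'))^j\Big]\\
&=3\kappa^j\,\mathbb E[w\varphi(F_y(x'))^j;\,y\ne y']\\
&\le3W\kappa^j\,\mathbb E[\varphi(F_y(x'))^j;G^c].
\end{aligned}$$
Now let $g(x^*)=\varphi(A_{h^*(x^*)}(x^*))^j$. On $G^c$, we have $y\ne h^*(x^*)$. Optimality of $x'$ and Lemma A.1(a) then give
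$$F_y(x')\le F_y(x^*)\le A_{h^*(x^*)}(x^*).$$
On $G$, optimality of $x'$ gives $g(x^*)\le a^j$. By (6), $\mathbb E[\varphi(F_y(x'))^j;G^c]\le\eta m_j$. $\square$

For CE, OVR and m-OVR, the lemma reads $m_{j+1/\beta}\le u\kappa^jm_j$. With $q=\kappa^{1/\beta}$, iteration from $m_0\le1$ yields $m_{T/\beta}\le u^Tq^{T(T-1)/2}$. Markov's inequality gives
$$\Pr(G,\ a\ge a_0)\le\Phi_q\big(ua_0^{-1/\beta}\big)\qquad(a_0>0). \tag{7}$$
Under the CE attack, $\mu\le t$ with $t\ge0$ implies $a\ge1/(1+e^t)\ge e^{-t}/2$. Thus $\Pr(G,\mu\le t)\le\Phi_q(e^{t/\beta-L_0})$, and (1) proves the theorem. $\square$

### A.5 Proof of Theorem 4.1

**Upper bound.** By Lemma A.1(a), a sample that is misclassified anywhere in its ball has $a^{1/\beta}\ge1/4$. Proposition 3.2 and (7) give $\mathcal E\le\Phi_q(12W\eta)$.

**Construction.** We state the construction for all four methods, since Section A.6 also uses it. Let $q=\kappa^{1/\beta}$ and $v=\eta/(2000W)$. Let $T\ge1$ satisfy $vq^{T-1}<1$.

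Rescale so that $\varepsilon=1$, and work in the first two coordinates. Put $\Lambda=3-1/(8\kappa)$. For $k=1,\dots,\kappa$, the samples of *level* $t$ are
$$\begin{aligned}
N_{t,k}&=t\Lambda(1,1)+\tfrac{k}{4\kappa}(1,-1)&&(0\le t\le T+1),\\
C_{t,k}&=N_{t,k}+(1,1)&&(0\le t\le T).
\end{aligned}$$
Every $C_{t,k}$ has label $K$. The label of $N_{t,k}$ is $k$ for $t\le T$ and is $1$ for $t=T+1$. The identity $\|c(1,1)+c'(1,-1)\|_\infty=|c|+|c'|$ gives two facts:

- All balls of level $t$ contain the point $H_t=(t\Lambda+\frac12)(1,1)$.
- The only intersecting pairs of balls from different levels are those of $C_{t,k}$ and $N_{t+1,k}$.

Set $g_{-1}=g_0=1$ and $g_t=vq^{T-t}g_{t-1}$ for $1\le t\le T$. Give $C_{t,k}$ probability $g_t/(\kappa Z)$ and $N_{t,k}$ probability $\eta g_{t-1}/(2\kappa Z)$, where $Z$ is the normalizing constant. We have
$$g_T=v^Tq^{T(T-1)/2}.$$
Since $g_t\le q^{1-t}$ for $t\ge1$ and $q\ge\sqrt2$, we also have $\sum_{t\ge0}g_t<4.5$ and $Z<6$.

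To check that the noise is at most $\eta$, take $h^*\equiv K$. Send all of $N_{t+1,k}$ and half of $C_{t,k}$ to a common point of their balls. Send the other half of $C_{t,k}$ to $H_t$, and send every $N_{0,k}$ to $H_0$. At each of these points, the ratio of wrong mass to correct mass is $\eta$ or $0$.

**Propagation along the levels.** Fix any stationary point. Let $a_{t,k}$ be the maximum of $A_K$ on $B(C_{t,k})$. Let $b_{t,k}$ be the minimum of $F_y$ on $B(N_{t,k})$, where $y$ is the label of $N_{t,k}$. With $\theta_t=\theta\kappa^{t-T}$, consider the statement
$$a_{t,l}\ge\theta_t\quad\text{for all }l. \tag{$I_t$}$$

**Lemma A.3.** *For $1\le t\le T$, $(I_{t-1})$ implies $(I_t)$. If $vq^T\ge1$, then $(I_0)$ holds. If $(I_T)$ holds, the excess robust error is at least $g_T/12$.*

*Proof.* Call a sample *present* at $x'$ if its conditional probability given $x'$ is positive. Outside a null set, which we discard, $x'$ is an optimal attack point of every sample present there. By Lemma A.1(b), $F_l(x')>0$ exactly when a sample with label $l$ is present.

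Suppose that $(I_t)$ fails, and that $(I_{t-1})$ holds if $t\ge1$. Let $S=\sum_kb_{t,k}$. Lemma A.1(a) at $H_t$ gives
$$S\le\min_la_{t,l}<\theta_t. \tag{8}$$
Choose $k$ with $b_{t,k}\le S/\kappa$, and let $X$ be the set of points at which $N_{t,k}$ is present.

We claim that only samples of level $t$ are present on $X$. Otherwise, $t\ge1$ and $C_{t-1,k}$ is present at some $x'\in X$. No third ball meets the balls of both samples. Lemma A.1(b) then gives $b_{t,k}=a_{t-1,k}\ge\theta_t/\kappa$, contradicting (8).

It follows that $\sum_{l\ne K}F_l\le S<\theta_t$ on $X$. By Lemma A.1(d), $p_K\ge1/30$. Some $C_{t,l}$ is therefore present at each point of $X$, and there $A_K=a_{t,l}\ge S\ge\kappa F_k$. The second part of Lemma A.1(d) now gives
$$p_k\le900\,q^{t-T}p_K/\kappa\quad\text{on }X.$$
Multiply by $w$ and take expectations over $\{x'\in X\}$. The left side is at least the probability of $N_{t,k}$. On the right side, only the samples $C_{t,l}$ contribute to $p_K$. Hence $\eta g_{t-1}/2\le900Wq^{t-T}g_t$, that is,
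$$vg_{t-1}\le0.9\,q^{t-T}g_t.$$
For $t\ge1$, this contradicts the definition of $g_t$. For $t=0$, it contradicts $vq^T\ge1$. This proves the first two claims.

Finally, assume $(I_T)$, and consider a point at which $N_{T+1,k}$ is present. If only label $1$ is present, then $b_{T+1,k}=1$. Otherwise, $C_{T,k}$ is present and only the labels $1$ and $K$ occur, so $b_{T+1,k}=a_{T,k}\ge\theta$. In either case, Lemma A.1(a) shows that the model predicts $1$ throughout $B(N_{T+1,k})$. Thus no $C_{T,k}$ is robustly classified. By Proposition 3.2, the excess error is at least $(1-\eta)g_T/Z\ge g_T/12$. $\square$

**Lower bound.** Take the least $T$ with $vq^T\ge1$. This $T$ attains the minimum defining $\Phi_q(v)$, so $g_T=\Phi_q(v)$. Lemma A.3 bounds the excess error at every stationary point, and one exists by Proposition 2.2. The asymptotic statements follow from (1). $\square$

### A.6 Proof of Theorem 4.2

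Let $\bar\nu=\min(\nu,1/2)$. By Theorem 4.1, it suffices to prove that
$$\log(1/\mathcal E_{\rm SOVR})=(1-\bar\nu^2)\frac{L^2}{\log\kappa}+o(L^2).$$
All estimates below are uniform over distributions and stationary points.

**Upper bound on the error.** At $x'$, let $\rho=1/(1+e^{-\ell_{\rm LM}})$. Then $a/\kappa\le\rho\le a$. If $\tau$ is the switching threshold for $\rho$, we get $a\ge\tau$ when $\xi=1$ and $a\le\kappa\tau$ when $\xi=0$. For small $\eta$,
$$\Pr(G,\xi=1)\ge M-\eta\ge M/2.$$

We bound $\tau$ in two ways. First, Lemma A.2 with $j=0$ gives $\sqrt\tau\le2u/M$. Second, since $a\le1$, the lemma gives $m_{j+1}\le u\kappa^jm_j$. Hence, for every integer $n\ge1$,
$$(M/2)\tau^n\le m_n\le u^n\kappa^{n(n-1)/2}.$$
Taking $n=\lceil\sqrt L\rceil$ yields $\tau\le\eta^{1-o(1)}$. Together, the two bounds give $\sqrt{\kappa\tau}\le\eta^{1-\bar\nu-o(1)}$.

Splitting according to $\xi$ and applying Lemma A.2 again,
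$$m_{j+1/2}\le\big(u\kappa^j+\sqrt{\kappa\tau}\big)m_j.$$
By Proposition 3.2, Lemma A.1(a) and Markov's inequality, the excess error is at most
$$2^{T/2}\prod_{i=0}^{T-1}\big(u\kappa^{i/2}+\sqrt{\kappa\tau}\big)$$
for every $T$. Taking $T=\lceil2L/\log\kappa\rceil$ gives
$$\log\frac1{\mathcal E_{\rm SOVR}}\ge\frac2{\log\kappa}\int_0^L\big(L-\max(t,\bar\nu L)\big)\,dt-o(L^2)=(1-\bar\nu^2)\frac{L^2}{\log\kappa}-o(L^2).$$

**Lower bound on the error.** Use the construction of Section A.5 with $q=\sqrt\kappa$ and the least $T$ such that
$$\kappa^{-T}\le\min\{v,(v/M)^2\}.$$
The right side is at least $v^2$, so minimality gives $vq^{T-1}<1$, as the construction requires.

We verify $(I_0)$ directly. If it fails, then (8) gives $\sum_kb_{0,k}<\theta_0$. Wherever some $N_{0,k}$ is present, only samples of level $0$ are present, so $1-f_K<\theta_0$. By (4),
$$1-p_K\le\theta_0+\alpha\sqrt{\theta_0}$$
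at these points. Multiplying by $w$ and taking expectations over them gives
$$\frac\eta{2Z}\le W\big(\theta_0+M\sqrt{\theta_0}\big)\le2Wv=\frac\eta{1000}.$$
This contradicts $Z<6$, so $(I_0)$ holds.

Lemma A.3 and Proposition 2.2 now give $\mathcal E_{\rm SOVR}\ge g_T/12$. Since $T\log\kappa=2(1-\bar\nu)L+O(1)$,
$$\log\frac1{g_T}=TL-\frac{T^2\log\kappa}4+O(L)=(1-\bar\nu^2)\frac{L^2}{\log\kappa}+O(L).\qquad\square$$
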